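# A Universal Clustering Comparison Measure and Its Sample Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering comparison measures are used to judge whether two partitions agree more than chance would explain, and different measures respond to different kinds of agreement. Romano, Vinh, Bailey and Verspoor recommend the Adjusted Rand Index (ARI) for large balanced clusters and the Adjusted Mutual Information (AMI) for unbalanced ones. We determine how much data makes such a choice unnecessary. We construct a single measure, calibrated under the permutation model, with the following property. If any measure, even one designed for the population at hand, detects dependence between two partitions from $N$ objects, then ours detects it from $N^{4/3}(\log N)^{O(1)}$ objects. Nothing is assumed about the number of clusters, their sizes, or the form of the dependence. The exponent $4/3$ is optimal, even against measures that are linear in the contingency table. No member of the Tsallis family containing ARI and AMI has such a guarantee at any sample size.

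## 1 Introduction

A clustering is often validated by comparing it with a reference partition. Since unrelated partitions also overlap, the comparison is adjusted for chance, as in ARI (Hubert and Arabie, 1985) and AMI (Vinh et al., 2009). Romano et al. (2016) placed both in a family $\mathrm{AMI}_q$, turned its members into independence tests $\mathrm{SMI}_q$, and asked which $q$ should be used. Their examples show that the answer depends on the cluster sizes. Gösgens et al. (2021) compared measures through axioms and also concluded that the choice depends on the application.

This leaves a basic question: *can one measure recognize every departure from chance that some measure can recognize, and how many more objects does it need?*

The closest earlier work is competitive closeness testing, whose criterion we adopt. Acharya et al. (2012) showed that one test for equality of two distributions matches every $N$-sample symmetric test using $\tilde O(N^{3/2})$ samples, and that about $N^{7/6}$ are necessary. In our terms, one of their two partitions has only two clusters. Blanc et al. (2025) study a related criterion for uniformity. For independence, Diakonikolas and Kane (2016) found the worst-case sample size, which grows with the numbers of clusters.

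Two partitions with many clusters pose a different problem. With two columns, there are subexponentially many tables up to relabeling, a fact exploited by Acharya et al. (2011). In general, a table up to relabeling is a bipartite multigraph with $N$ edges, and there are $N^{(1-o(1))N}$ of these. A competing measure may look at cycles, matchings or dense subtables. We are not aware of any earlier polynomial bound in this generality. Table 1 places our result.

| Year | Contribution | Reference |
|---|---|---|
| 2012 | Competitive closeness testing, exponent in $[7/6,3/2]$ | Acharya et al. |
| 2016 | Guidelines for choosing $q$ in $\mathrm{AMI}_q$ | Romano et al. |
| 2016 | Worst-case independence testing for a given table size | Diakonikolas and Kane |
| 2021 | Axiomatic comparison of measures | Gösgens et al. |
| 2027 | One measure for all populations, exponent exactly $4/3$ | This work |

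*Table 1: Approaches to choosing a measure or a test.*

Our contributions are these:

- We construct a universal measure on $\tilde O(N^{4/3})$ objects, valid for arbitrary marginals and arbitrarily sparse tables.
- We prove a lower bound that matches up to logarithms.
- We show that no choice of $q$ makes $\mathrm{AMI}_q$ or $\mathrm{SMI}_q$ universal.

The results concern detection and sample size. The universal measure is computable, but we do not give an efficient algorithm for it. All proofs are in Appendix A.

## 2 Comparing Partitions

Let $U$ and $V$ be partitions of $N$ objects, with contingency table $(n_{ij})$ and marginals $a_i$ and $b_j$. A *measure* $S(U,V)$ is a function of the table that is unchanged by reordering rows or columns. In the *permutation model*, the marginals are fixed and the $V$-labels are assigned to the objects in uniformly random order. We write $E_0$ for expectation in this model.

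### 2.1 Detectable Populations

A *population* is a probability distribution $P$ on $\mathbb N\times\mathbb N$. Objects are drawn independently from $P$, and their two labels define $U$ and $V$. Let $P^0$ be the product of the marginals of $P$.

**Definition 1.** $P$ is *$N$-detectable* if some measure $S$ on $N$ objects, with values in $[0,1]$, satisfies $E_P[S]-E_{P^0}[S]\ge 1/4$.

The measure may depend on $P$. The definition covers every decision rule obtained by thresholding a pair-counting, information theoretic or set-matching score.

**Definition 2.** A measure with values in $[0,1]$ is *calibrated* if $E_0[S]\le 1/10$ for all marginals. It is *$N$-universal* if it is calibrated and $E_P[S]\ge 9/10$ for every $N$-detectable $P$.

If an exact zero baseline is wanted, an $N$-universal $S$ can be replaced by $(S-E_0[S])/(1-E_0[S])$, whose expectation is at least $8/9$ on every $N$-detectable population. Calibration itself costs only a constant factor:

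**Lemma 1.** *There is an absolute constant $B$ with the following property. For every measure $S$ on $n$ objects with values in $[0,1]$, there is a calibrated measure $S'$ on $Bn$ objects such that $E_P[S']\ge 9/10$ whenever $E_P[S]-E_{P^0}[S]\ge 1/4$.*

### 2.2 Generalized Information Theoretic Measures Are Not Universal

Let $H_q$ be the Tsallis entropy, with $H_1$ the Shannon entropy, and let $\mathrm{MI}_q=H_q(U)+H_q(V)-H_q(U,V)$. Given the marginals, $\mathrm{AMI}_q$ and $\mathrm{SMI}_q$ are increasing functions of $\mathrm{MI}_q$. All three therefore have the same upper-tail permutation $p$-value.

**Proposition 1.** *There is a constant $N_0$ such that, for every large $M$, some $N_0$-detectable population has the following properties. A cluster of mass $1/10$ is common to $U$ and $V$. Yet on $M$ objects, the infimum over $q>0$ of the $p$-values of $\mathrm{MI}_q$ tends to $1$ in probability as $M\to\infty$.*

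## 3 The Sample Cost of a Universal Measure

**Theorem 1.** *There is an absolute constant $C$ such that, for all large $N$, an $N$-universal measure exists on at most $N^{4/3}(\log N)^C$ objects.*

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all large $N$, every $N$-universal measure needs at least $cN^{4/3}/(\log N)^{1/3}$ objects.*

The populations in Theorem 2 are detected by thresholding a measure from the family $\mathcal L_\phi$ of Romano et al. (2016), with linear $\phi_{ij}$. So competing with all measures costs no more, up to logarithms, than competing with $\mathcal L_\phi$.

The lower bound is the easier half. About $N^{1/3}$ clusters of each partition can be recognized by their sizes, so a tailored measure can favour any direction in a space of dimension $N^{2/3}$. Not knowing the direction costs the square root of that dimension. This adapts the idea of Acharya et al. (2012), with random signs as in Paninski (2008).

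For the upper bound, we expand the expectation of an unknown measure in a Taylor series around independence. Label invariance confines the coefficient of order $k$ to a space indexed by patterns of $k$ objects. The patterns that matter number about $N^{2k/3}$. Multiplying the sample size by $g$ lets us test such a space when its dimension is below $g^{2k}$, which gives $g\approx N^{1/3}$.

## 4 Construction of the Universal Measure

Set
$$\kappa=N^{1/3},\qquad \Lambda=(\log N)^{C_0},\qquad g=\kappa\Lambda,$$
where the constant $C_0$ is chosen last and $N$ is large. The letters $c,C$ denote absolute constants. The letter $L$ denotes a power of $\log N$ whose exponent does not depend on $C_0$. All three may change between occurrences. "With high probability" (whp) means with probability $1-N^{-\omega(1)}$.

A *sample of intensity* $\pi$ has independent Poisson counts with means $\pi_{ij}$. A *vertex* is a row or a column, and the *ends* of a cell are its row and its column.

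### 4.1 Testing Multilinear Forms

Let $\mathcal X$ be a set of size $N^{O(1)}$, and let $\delta_x$ be the unit vectors of $\mathbb R^{\mathcal X}$. A *count vector* is either a Poisson vector or a finite sum of independent vectors with values in $\{0\}\cup\{\delta_x\}$. A *reading* with gain $h$ and intensities $(\mu,\lambda)$ is $z=(\zeta-\zeta')/h$, where $\zeta,\zeta'$ are independent count vectors with means $h\mu$ and $h\lambda$.

Let $T$ be an $n$-linear form on $\mathbb R^{\mathcal X}$, with $n\le N^{O(1)}$. For argument $t$ we have $\lceil\log^2N\rceil$ readings with gain $h_t$ and intensities $(\mu_t,\lambda_t)$, and weights $\nu_t\ge\lambda_t$. All readings are independent. Define
$$\|T\|_{\nu,h}^2=\max_{I\subseteq[n]}\ \max_{(x_t)_{t\in I}}\ \prod_{t\in I}\frac1{h_t^{2}}\sum_{(x_t)_{t\notin I}}T(\delta_{x_1},\dots,\delta_{x_n})^2\prod_{t\notin I}\frac{\nu_t(x_t)}{h_t}.\tag{1}$$
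Norms of this kind appear in moment inequalities for U-statistics (Giné et al., 2000). Let $T^*$ be the maximum of $|T(y_1,\dots,y_n)|$, where each $y_t$ is either a reading for argument $t$ or a vector $\delta_x/h_t$.

**Lemma 2.** *With high probability:*

*i) $T^*\ge C^{-n}\,|T(\mu_1-\lambda_1,\dots,\mu_n-\lambda_n)|$;*

*ii) if $\mu_t=\lambda_t$ for all $t$, then $T^*\le L^n\|T\|_{\nu,h}$.*

Given a known bound $A\ge\|T\|_{\nu,h}$, the *check* of $T$ rejects when $T^*>L^nA$. Whp it accepts if all $\mu_t=\lambda_t$, and it rejects if the value of $T$ in i) exceeds $(CL)^nA$ in absolute value.

The next lemma controls all invariant forms with one check. Suppose $\mathcal X$ is split into *types*, each with its own gain. Let a group $\Gamma$ act on $\mathcal X$, preserving the types and a weight $\nu$. A *shape* is a $\Gamma$-orbit of multisets of elements of $\mathcal X$. Its gain $h(s)$ is the product of the gains of its elements.

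Fix a sequence of $k$ types and a nonempty set $\mathcal H$ of shapes with these types. Let $h_*$ be their common gain. Put $Z=\sum_s h(s)^{-2}$, summed over the shapes of all submultisets of members of $\mathcal H$, and
$$A(\mathcal H)=\sqrt{Z\,|\mathcal H|}\,/\,h_*.$$
We write $x\in\mathcal H$ if the tuple $x$ has the fixed sequence of types and its shape is in $\mathcal H$.

**Lemma 3.** *There is a $2k$-linear form $T_{\mathcal H}$, determined by these data, with $\|T_{\mathcal H}\|_{\nu,h}\le A(\mathcal H)$ and the following property. For every vector $\Delta$ and every function $f(x)$ that depends only on the shape of $x$,*
$$\Big(\sum_{x\in\mathcal H}f(x)\prod_t\Delta(x_t)\Big)^2\le 2^{k+1}\,\|f\|_{\nu,1}^2\;T_{\mathcal H}(\Delta,\dots,\Delta).$$

Here $\|f\|_{\nu,1}$ is (1) for the form with coefficients $f$, with all gains equal to $1$.

### 4.2 Clusters of Similar Size

Clusters of different mass are not exchangeable. We restore the symmetry by resampling, except for clusters too small for their mass to be estimated.

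**Lemma 4.** *From $LgN$ objects, a randomized label-invariant procedure divides the rows $[N^{10}]$ and the columns $[N^{10}]$ into tiny vertices and classes. It also gives sampling access to intensities $\mu$ and $\lambda$ on $[N^{10}]^2$. With probability $1-o(1)$:*

*i) $\lambda_{ij}=\alpha_i\beta_j/\sum_{i'}\alpha_{i'}$, where $N\le\sum\alpha_i\le\sum\beta_j\le LN$, and $\mu$ has total mass at most $LN$.*

*ii) There are at most $L\kappa$ classes. On each class the size ($\alpha_i$ or $\beta_j$) is constant, known, and at least $1/g$. At most $L$ classes have size at most $1$.*

*iii) Every tiny vertex has size, $\mu$-mass and $\lambda$-mass at most $\tau=L/g$.*

*iv) For any prescribed $L$, independent samples of intensities $Lg\mu$ and $Lg\lambda$ can be generated up to total variation $o(1)$.*

*v) If $P=P^0$, then $\mu=\lambda$.*

*Moreover, if $P$ is $N$-detectable, then with probability at least $4/5-o(1)$ some invariant function $F$ satisfies $E_\mu F-E_\lambda F\ge 2/5$.*

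An *invariant function* takes values in $[0,1]$ and sees only the unlabeled table, with each vertex marked by its class or as tiny. From now on, $\Gamma$ is the group of permutations of the non-tiny vertices that preserve the classes.

### 4.3 Tiny Clusters

Link two objects of a sample if they share a tiny vertex, and list the objects of each connected component in random order. The *type* of a component records:

- its number $e$ of objects;
- which of their ends are tiny;
- which tiny ends coincide.

The other ends are its *legs*. An *item* is a type together with the labels of the legs.

An object with no tiny end is a component with two legs. We give it the type *sparse* if $\alpha_i\beta_j\le1$, and the type *dense* otherwise. Every other type has $\ell\le e$ legs.

Let $\mathcal X$ be the set of items with $e\le3$; it has $O(1)$ types. Let $\bar\mu$ and $\bar\lambda$ be the expected item counts in samples of $\mu$ and $\lambda$. Consider the conditions
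$$\sum_{i,j\text{ not tiny}}\frac{N(\mu_{ij}-\lambda_{ij})^2}{1+\alpha_i\beta_j}\le\frac{LN}g,\tag{2}$$
$$\sum_{i\text{ tiny},\ j\text{ not}}\frac{N\mu_{ij}^2}{\beta_j}+\sum_{j\text{ tiny},\ i\text{ not}}\frac{N\mu_{ij}^2}{\alpha_i}\le\frac{LN}g.\tag{3}$$

**Lemma 5.** *Assume Lemma 4 i)–iv), and let $h=1/(2\tau)$.*

*i) There are three checks such that whp none rejects if $\mu=\lambda$, and one rejects unless (2) and (3) hold.*

*ii) If (3) holds, the items of a sample of $\mu$ are within total variation $o(1)$ of a Poisson vector on $\mathcal X$ with mean $\bar\mu$. The same always holds for $\lambda$ and $\bar\lambda$.*

*iii) For each $k\le LN$, one can whp generate $2k\lceil\log^2N\rceil$ independent readings, each on a prescribed type, with intensities $(\bar\mu/k,\bar\lambda/k)$ and gain $h^e$.*

*iv) One can whp compute a $\Gamma$-invariant weight $\nu$ with $\bar\lambda\le\nu\le L\bar\lambda+\rho$, where $\rho\ge0$ has total mass at most $L$.*

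### 4.4 The Measure

A *block* is the set $\mathcal H$ of all shapes that have given numbers of items of each type and a given cyclomatic number $m$. Here $m$ counts the sparse items left outside a spanning forest of the multigraph formed by the sparse items. Write the total number of items as $k=m+n_1+n_2+n_3$, where:

- $n_1$ counts the forest edges and the one-object items with a tiny end;
- $n_2$ counts the items with two or three objects;
- $n_3$ counts the dense items.

Let $k_{\max}=LN$ be twelve times a known bound on the mass of $\bar\mu+\bar\lambda$. Define $\theta$ by $k=\kappa^{2+\theta}$. A nonempty block with $1\le k\le k_{\max}$ is *tested* if
$$k\le\kappa^2,\qquad\text{or}\qquad n_3\le\kappa^2/\log N\ \text{ and }\ n_1\ge2\theta m.$$
For such a block, form $T_{\mathcal H}$ with weight $\nu/k$ and gains $h^e$.

**Lemma 6.** *Every tested block satisfies $A(\mathcal H)\le(L/\Lambda)^k$.*

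**Lemma 7.** *Let $\Delta=\bar\mu-\bar\lambda$. Suppose that (2) and (3) hold, and that $T_{\mathcal H}(\Delta/k,\dots,\Delta/k)\le L^kA(\mathcal H)$ for every tested block. If $C_0$ is large enough, then $|E_\mu F-E_\lambda F|=o(1)$ uniformly over invariant functions $F$.*

The procedure is now as follows. Apply Lemma 4, run the three checks of Lemma 5, and run the check of $T_{\mathcal H}$ for every tested block. Reject if any check rejects. The universal measure is the rejection probability given the table, calibrated by Lemma 1.

**Computational complexity:** There are polynomially many checks. Direct evaluation of each enumerates up to $N^{O(k_{\max})}$ tuples, so the construction takes exponential time.

## 5 Conclusion

For detecting agreement beyond chance, knowing the right measure in advance can save a factor of about $N^{1/3}$ in data and never more, up to logarithms. This holds for any numbers of clusters and any profile of cluster sizes. Tuning $q$ in $\mathrm{AMI}_q$ does not give such a guarantee. It remains open whether a measure computable in polynomial time attains the exponent $4/3$.

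## Appendix A. Theorem Proofs

We use the following standard facts. For a Poisson vector $\xi$ with mean $\lambda$ on a finite set, let $D_xG(\xi)=G(\xi+\delta_x)-G(\xi)$ and $f_k(x)=E_\lambda[D_{x_1}\cdots D_{x_k}G]$. For bounded $G$ and $\lambda+\Delta\ge0$,
$$E_{\lambda+\Delta}G=\sum_{k\ge0}\frac1{k!}\sum_xf_k(x)\prod_t\Delta(x_t),\tag{4}$$
$$\sum_xf_k(x)^2\prod_t\lambda(x_t)\le k!\,E_\lambda G^2.\tag{5}$$
For square-integrable $G$,
$$\operatorname{Var}G\le\sum_x\lambda(x)\,E(D_xG)^2.\tag{6}$$
These are the perturbation formula, a consequence of the Fock space isometry, and the Poincaré inequality. See Last and Penrose (2017), also for the Mecke formula.

For an $n\times n$ matrix with entries in $[0,1]$ and a uniform permutation $\sigma$, the variance of $\sum_bs_{b\sigma(b)}$ is at most $n^2/(n-1)$ (Hoeffding, 1951).

For independent centered Hilbert-valued $X_i$ with $|X_i|\le b$, and $p\ge2$, Pinelis (1994) gives
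$$\Big\|\sum X_i\Big\|_p\le Cp\Big(\big(\textstyle\sum E|X_i|^2\big)^{1/2}+b\Big).\tag{7}$$

### Proof of Lemma 1

Shuffle the $Bn$ objects and cut them into $B$ groups. Let $s_{bb'}$ be the value of $S$ when the $U$-labels of group $b$ are paired in order with the $V$-labels of group $b'$. Put
$$Y=\frac1B\sum_bs_{bb}-\frac1{B^2}\sum_{b,b'}s_{bb'},$$
and let $S'$ be the probability over the shuffle that $Y>1/8$.

In the permutation model, a uniform reordering of the $V$-groups preserves the law. Hence $Y$ has mean $0$ and variance at most $1/(B-1)$.

Under $P$, we have $EY=(1-1/B)(E_PS-E_{P^0}S)$. Replacing one group changes $Y$ by at most $3/B$, so $\operatorname{Var}Y\le C/B$ by the Efron–Stein inequality. Chebyshev's inequality gives both claims for large $B$. ∎

### Proof of Proposition 1

Give an object the labels $(1,1)$, $(2,j)$ or $(j,2)$ with probabilities $1/10$, $9/20$ and $9/20$, where $j$ is uniform on $\{3,\dots,M^3+2\}$.

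Let $S$ indicate that $U$ and $V$ have a common cluster with at least two objects. For large $N_0$, $E_PS$ is close to $1$. Under $P^0$ and for large $M$, the labels above $2$ are distinct with probability close to $1$. Each of the four pairs of large clusters coincides with probability at most $0.82^{N_0}$. So $P$ is $N_0$-detectable.

On $M$ objects, with probability tending to $1$, the table has one entry $(1/10+o(1))M$ and all other entries at most $1$. A random table with the same marginals has $n_{22}=((9/20)^2+o(1))M$ with probability tending to $1$. Its entries then majorize the observed ones. Every $H_q$ is Schur-concave, so the random table has at least the observed $\mathrm{MI}_q$, for all $q$ at once. ∎

### Proof of Theorem 1

We assume Lemmas 2–7, which are proved below. All checks may reuse the same samples, because there are polynomially many and each errs with probability $N^{-\omega(1)}$. The procedure therefore uses $LgN$ objects.

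If $P=P^0$, then $\mu=\lambda$ and the procedure rejects with probability $o(1)$.

If $P$ is $N$-detectable, then with probability at least $4/5-o(1)$ the conclusion of Lemma 7 fails. One of its hypotheses must then fail, and the corresponding check rejects whp.

The rejection probability given the table is thus a measure $S$ with $E_PS-E_{P^0}S\ge1/4$ for all $N$-detectable $P$. Lemma 1 makes it $N$-universal. ∎

### Proof of Theorem 2

Let $K$ be an even integer of order $c(N/\log N)^{1/3}$, and let $p_i$ be proportional to $K+i$ for $i\le K$. Then $1/(2K)\le p_i\le2/K$, and consecutive values differ by at least $1/(2K^2)$. For a sign matrix $s$ of order $K/2$, put
$$w_{ij}=(-1)^{i+j}s_{\lceil i/2\rceil,\lceil j/2\rceil},\qquad P^s_{ij}=p_ip_j+\varepsilon w_{ij}/K^2,\qquad\varepsilon=C/\sqrt N.$$
Both marginals of $P^s$ equal $p$.

For small $c$, Bernstein's inequality shows that sorting the clusters by size recovers all labels with probability $1-o(1)$. On that event, a measure in $\mathcal L_\phi$ computes
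$$W=\sum_{ij}w_{ij}(n_{ij}-a_ib_j/N).$$
Its mean is $(N-1)\varepsilon$ under $P^s$ and $0$ under $p\otimes p$. Changing one object changes $W$ by at most $6$, so its variance is $O(N)$. Hence $P^s$ is $N$-detectable for large $C$.

Let $\chi^2$ be the divergence from $(p\otimes p)^{\otimes M}$ of the uniform mixture of the laws $(P^s)^{\otimes M}$. For independent uniform $s,s'$,
$$1+\chi^2=E\Big(1+\sum_{I,J}c_{IJ}s_{IJ}s'_{IJ}\Big)^M\le\exp\Big(\frac{M^2}2\sum_{I,J} c_{IJ}^2\Big)\le\exp\Big(\frac{32M^2\varepsilon^4}{K^2}\Big),$$
because $0\le c_{IJ}\le16\varepsilon^2/K^2$. An $N$-universal measure on $M$ objects forces total variation at least $4/5$, and hence $\chi^2\ge2$. So $M\ge cK/\varepsilon^2$. ∎

### Proof of Lemma 2

Poisson vectors are limits of count vectors of the second kind, so inequalities for independent sums apply to both.

i) Let $u\in\mathbb R^{\mathcal X}$, let $z$ be a reading with gain $h$, and put $b=\|u\|_\infty/h$. Then $X=\langle u,z\rangle$ is a sum of independent terms bounded by $b$.

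If its standard deviation exceeds $Cb$, the Berry–Esseen theorem gives $|X|\ge|EX|$ with probability at least $1/3$. Otherwise Chebyshev's inequality gives $|X|\ge|EX|-2Cb$ with probability at least $3/4$. In both cases $\max(|X|,b)\ge|EX|/C'$ with probability at least $1/3$. Also $b=|\langle u,\delta_x/h\rangle|$ for some $x$.

Now replace the means in $T$ one at a time. Given $y_1,\dots,y_{t-1}$, apply this observation to the linear form
$$T(y_1,\dots,y_{t-1},\,\cdot\,,\mu_{t+1}-\lambda_{t+1},\dots,\mu_n-\lambda_n),$$
which is independent of the readings for argument $t$. Except with probability $(2/3)^{\log^2N}$, some allowed $y_t$ loses at most a factor $C'$.

ii) Let $p=\log^2N$. We claim that $\|T(z_1,\dots,z_n)\|_p\le(Cp)^n\|T\|_{\nu,h}$ for independent centered readings, also when $T$ takes values in a Hilbert space.

Condition on $z_2,\dots,z_n$ and apply (7) to $z_1$. This bounds the norm by $Cp$ times
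$$\Big\|\Big(\sum_x\frac{\nu_1(x)}{h_1}|T(\delta_x,z_2,\dots,z_n)|^2\Big)^{1/2}\Big\|_p+\Big\|\max_x\frac{|T(\delta_x,z_2,\dots,z_n)|}{h_1}\Big\|_p.$$
The first term is the $p$-norm of an $(n-1)$-linear form with values in a larger Hilbert space. The second is at most $|\mathcal X|^{1/p}\le2$ times the largest $p$-norm for a fixed $x$. All these forms have norm (1) at most $\|T\|_{\nu,h}$, so the claim follows by induction.

The same bound holds when some arguments are fixed at $\delta_x/h_t$. As $T^*$ is a maximum of $N^{O(n)}$ such variables, $\|T^*\|_p\le(Cp)^n\|T\|_{\nu,h}$. Markov's inequality finishes the proof. ∎

### Proof of Lemma 3

Fix some coordinates of a tuple so that they have shape $s$. Let $\nu(H|s)$ be the sum, over all completions to a tuple of shape $H$, of the product of $\nu$ over the free coordinates. By invariance this depends only on $H$ and $s$. Also $\nu(H|H)=1$, and
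$$\sum_{H\in\mathcal H}f(H)^2\nu(H|s)\le\|f\|_{\nu,1}^2.$$

Let $n(s)$ be the number of $H\in\mathcal H$ with a submultiset of shape $s$. For $n(s)>0$ and $H\in\mathcal H$, define
$$\omega(s)=\frac{n(s)}{|\mathcal H|}+\frac1{Z\,h(s)^2},\qquad\frac1{t(H)}=\sum_s\omega(s)\,\nu(H|s).$$
Then $\sum_s\omega(s)\le2^k+1$, and so $\sum_Hf(H)^2/t(H)\le2^{k+1}\|f\|_{\nu,1}^2$.

Give $T_{\mathcal H}$ the coefficient $t(H)$ at $(x,x')$ if $x,x'\in\mathcal H$ have the same shape $H$, and $0$ otherwise. With $\Delta(H)=\sum_{x\in H}\prod_t\Delta(x_t)$, we have
$$T_{\mathcal H}(\Delta,\dots,\Delta)=\sum_Ht(H)\Delta(H)^2.$$
The Cauchy–Schwarz inequality gives the stated property.

For the norm, $t(H)\nu(H|s)\le1/\omega(s)$ implies
$$\sum_Ht(H)^2\nu(H|s)^2\le n(s)/\omega(s)^2\le Z|\mathcal H|\,h(s)^2.$$
If the fixed coordinates in the two halves have shapes $s$ and $s'$, the expression in (1) equals
$$\frac1{h(s)h(s')h_*^2}\sum_Ht(H)^2\nu(H|s)\nu(H|s').$$
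By Cauchy–Schwarz this is at most $Z|\mathcal H|/h_*^2$. ∎

### Proof of Lemma 4

*Hashing.* Shuffle the objects and give each cluster an independent uniform label in $[N^{10}]$. Let $\pi$ be $2BN$ times the relabeled population.

If $P$ is $N$-detectable, take $S'$ from Lemma 1. Let $F_0$ be the average of $S'$ over all sets of $BN$ objects of a sample, and $0$ if there are fewer objects. Then $F_0$ is calibrated. Label collisions among $BN$ objects have probability $o(1)$, so $E_\pi F_0\ge9/10-o(1)$ on average over the labels.

*The row step.* Let $\pi_i$ be the row sums of $\pi$. Estimate them from a sample of intensity $g\log^2N\cdot\pi$, and call a row tiny if its estimate is at most $2/g$. Whp tiny rows have $\pi_i\le3/g$. For every other row, whp $\pi_i\ge1/g$ and we obtain a power of two $\hat\pi_i\in[\pi_i,8\pi_i]$.

Set $\alpha_i=\pi_i$ for tiny rows and $\alpha_i=\hat\pi_i\log^2N$ for the others. Let $\pi'$ be $\pi$ with each row rescaled to have sum $\alpha_i$.

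For a non-tiny row put $s_i=4\max(1,1/\hat\pi_i)\le4g$. By thinning a fresh sample, obtain independent counts $n_i\sim\mathrm{Poi}(s_i\pi_i)$. Let $d(n)$ be the largest power of two not exceeding $\max(1,\sqrt n/\log N)$. Draw $m_i$ from $\mathrm{Bin}(n_i,1/2)$ conditioned on being divisible by $d(n_i)$. The class of row $i$ is the pair $(\hat\pi_i,m_i)$.

With probability $1-o(1)$, all rows satisfy $n_i\le20s_i\hat\pi_i\log N$, and those with $\hat\pi_i>\log^2N$ satisfy $n_i\ge\hat\pi_i/4$. There are $O(\log N)$ possible values $x$ of $\hat\pi_i$:

- A value $x\le\log^2N$ gives at most $L$ classes.
- A value $\log^2N<x\le\kappa^2$ gives at most $L\sqrt x$ classes, since $m_i\le Lx$ is a multiple of $d(x/4)\ge\sqrt x/L$.
- At most $L\kappa$ rows have $x>\kappa^2$.

This proves ii) for rows.

*Undoing the row step.* Let $y_i\sim\mathrm{Bin}(m_i,2/s_i)$. We claim that, averaged over the $n_i$ and $m_i$, the vector $(y_i)$ is within total variation $o(1)$ of independent $\mathrm{Poi}(\pi_i)$ counts. Without the divisibility condition this would be exact. On the event above, the condition is vacuous when $\hat\pi_i\le1$, so assume $s_i=4$ and $d=d(n)>1$.

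Before conditioning, $y\sim\mathrm{Bin}(n,1/4)$, and given $y$ we have $m-y\sim\mathrm{Bin}(n-y,1/3)$. Every $d$-th root of unity $\omega\ne1$ satisfies $|2/3+\omega/3|\le e^{-c/d^2}$. Since $n/d^2\ge\log^2N$, Fourier inversion gives
$$d\cdot\Pr(d\text{ divides }m\mid y)=1+N^{-\omega(1)}\qquad(y\le n/2).$$
Also $\Pr(y>n/2)=N^{-\omega(1)}$. So conditioning changes the law of $y$ by $N^{-\omega(1)}$, and the claim follows.

The law $\mathrm{Bin}(m_i,2/s_i)$ is stochastically dominated by $\mathrm{Poi}(4m_i/s_i)$, and $4m_i/s_i\le\alpha_i$. Given a sample of $\pi'$, we can therefore use the monotone coupling to keep $y_i$ uniformly chosen objects in each non-tiny row. This deletion uses only row counts and classes. On average over the classes, its output is within $o(1)$ of a sample of $\pi$.

Let $F_1$ be the expectation of $F_0$ after deletion. Then $E_{\pi'}F_1\ge9/10-o(1)$ on average. The deletion ignores column labels, so it maps a permutation model to a mixture of permutation models. Hence $F_1$ is calibrated for every choice of classes.

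*Sampling.* To generate a sample of $t\pi'$ with $t\ge g$, take a sample of $Lt\pi$. Thin its tiny rows, and keep an independent $\mathrm{Poi}(t\alpha_i)$ number of objects in every other row. Whp there are enough objects in each row.

*The column step.* Apply the same construction to the columns of $\pi'$. It produces $\mu$, with column sums $\beta_j$, and a calibrated invariant function $F$ with $E_\mu F\ge9/10-o(1)$ on average. Each step multiplies intensities by factors in $[1,L]$, which gives i) and iii).

A sample of $\lambda$ is obtained by pairing the columns of a sample of $\mu$ with rows from an independent, larger sample of $\pi'$. This gives iv). Rescaling rows and columns preserves product form, which gives v).

Given its marginals, a sample of $\lambda$ follows the permutation model, so $E_\lambda F\le1/10$. By Markov's inequality applied to $1-E_\mu F$, we have $E_\mu F\ge1/2$ with probability at least $4/5-o(1)$. ∎

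### Proof of Lemma 5

i) Use Poisson readings of $(\mu,\lambda)$ with gain $g$, and forms $T(y,y')=\sum t_{ij}y_{ij}y'_{ij}$. From (1),
$$\|T\|_{\lambda,g}\le\Big(\sum t_{ij}^2\lambda_{ij}^2\Big)^{1/2}\big/g+\max t_{ij}/g^2.$$

For (2), take $t_{ij}=N/(1+\alpha_i\beta_j)$ on the cells summed there. Then $t_{ij}^2\lambda_{ij}^2\le\alpha_i\beta_j$ and $t_{ij}\le N$, so the norm is at most $LN/g$.

For the first sum in (3), take $t_{ij}=N/\beta_j\le gN$ on its cells. Then $t_{ij}\lambda_{ij}\le\alpha_i$. There are at most $LgN$ non-tiny columns, and $\sum_{i\text{ tiny}}\alpha_i^2\le LN/g$. So the norm is again at most $LN/g$. Moreover $\sum t_{ij}\lambda_{ij}^2\le LN/g$, so a bound on $\sum t_{ij}(\mu_{ij}-\lambda_{ij})^2$ gives the required bound on $\sum t_{ij}\mu_{ij}^2$.

The second sum is symmetric. We have also shown that $\lambda$ satisfies (3).

ii) We use a conditional-score argument in the spirit of Kontoyiannis et al. (2005).

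For a connected multiset $\gamma$ of cells, let $w_\gamma$ be the product of their intensities divided by the factorials of their multiplicities. Its cells can be listed so that each one after the first meets a tiny end of an earlier one. Hence, for $e\le4$,
$$\sum_{|\gamma|=e}w_\gamma\le LN\tau^{e-1}.\tag{8}$$
As $LN\tau^3=o(1)$, components with four or more objects occur with probability $o(1)$.

Random ordering preserves the Poisson property, so we may work with unordered items $y$ having at most three objects. Let $\xi$ be their count vector. Let $W_y$ be the sum of $w_\gamma$ over the $\gamma$ that give $y$, and discard the $y$ with $W_y=0$. Let $R_y$ be the same sum restricted to those $\gamma$ whose tiny ends contain no object of the sample. Put $r_y=ER_y$, so that $r_y\ge W_y/2$.

The Mecke formula gives $E[\xi_y\psi(\xi-\delta_y)]=E[R_y\psi(\xi)]$ for every bounded $\psi$. So the density $\varphi$ of $\xi$ with respect to the Poisson law $\Pi$ with means $r_y$ satisfies
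$$\varphi(\xi+\delta_y)=\varphi(\xi)\,E[R_y\mid\xi]/r_y.$$
Applying (6) to $\sqrt\varphi$,
$$d_{\rm TV}^2\le1-(E_\Pi\sqrt\varphi)^2\le\sum_yE\Big(\sqrt{E[R_y\mid\xi]}-\sqrt{r_y}\Big)^2\le\sum_y\frac{\operatorname{Var}R_y}{r_y}.$$

For a tiny vertex $u$, let $w_u(y)$ be the part of $W_y$ coming from those $\gamma$ that meet $u$. Set $w_u(y)=0$ for other vertices. Each $\gamma$ has at most four tiny vertices, so (6) gives
$$\operatorname{Var}R_y\le\sum_{ij}\mu_{ij}\big(w_i(y)+w_j(y)\big)^2\le2\tau\sum_uw_u(y)^2\le8\tau W_y\max_uw_u(y).$$
It remains to show that $\tau\sum_y\max_uw_u(y)=o(1)$.

Sparse and dense items contribute nothing to the sum. Items without legs contribute $O(1)$, and items with three objects contribute at most $LN\tau^2$ by (8). In each remaining item, all legs are attached to one tiny vertex. By symmetry take it to be a row $i$. Put $X_i=\sum_{j\text{ not tiny}}N\mu_{ij}^2/\beta_j$, so that $\sum_iX_i\le LN/g$ by (3).

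For one leg $j$, we have $w_u(y)\le\max_i\mu_{ij}$, with the maximum over tiny rows. By Cauchy–Schwarz,
$$\sum_j\max_i\mu_{ij}\le\Big(\sum_j\beta_j/N\Big)^{1/2}\Big(\sum_iX_i\Big)^{1/2}\le L\sqrt{N/g}.$$

For two legs $j,j'$, we have $w_i(y)\le\mu_{ij}\mu_{ij'}$. At most $LN/g$ rows have $X_i>1$, and each contributes at most $\tau^2$. By the same use of Cauchy–Schwarz, the other rows contribute at most $L(\sum_{X_i\le1}X_i^2)^{1/2}\le L\sqrt{N/g}$.

Finally, $\tau(L\sqrt{N/g}+LN\tau^2)\le L\Lambda^{-3/2}=o(1)$.

iii) For sparse and dense items, use samples of intensities $h\mu/k$ and $h\lambda/k$. For the other types we describe the count vector for $\mu$; the one for $\lambda$ is built in the same way.

A *probe* of a tiny vertex $u$ returns each cell $(i,j)$ at $u$ with probability $h\mu_{ij}$, and otherwise returns nothing. To simulate it, take the objects at $u$ in a sample of $h\log^2N\cdot\mu$. Whp there are at most $\log^2N$ of them. Return each with probability $1/\log^2N$, on disjoint events.

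Order the objects of the type so that the first has a tiny end, the root, and each later one shares a tiny end with an earlier one. From each tiny vertex on the side of the root, start an exploration independently with probability $1/k$:

1. Probe that vertex, and then in turn the vertices prescribed by the order.
2. If the $e$ probes return cells of the required type, draw a fresh sample of $\mu$ on the cells that meet their tiny ends.
3. If this sample is empty, output the item with probability $1/e!$.

The outputs sum to a count vector, and by the Mecke formula its mean is $h^e\bar\mu/k$.

Since $h\tau=1/2$, the probabilities that an exploration reaches a given tiny vertex, summed over its possible roots, total $O(1)$. Across all the count vectors, a tiny vertex is therefore used $O(\log^2N)$ times in expectation. By Chernoff's bound it is used at most $L$ times whp.

Distinct rows of a Poisson sample are independent, and so are distinct columns. Hence $L$ samples reserved for rows and $L$ reserved for columns provide fresh data for every use. In step 2 we draw the tiny ends one at a time, ignoring cells already covered.

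iv) On sparse and dense items take $\nu=\alpha_i\beta_j/N$. On any other type, $\bar\lambda$ is proportional to the product of the known sizes of the legs, so only its total mass $w$ is unknown. Let $Y$ be the total of a count vector from iii) for $\lambda$ with $k=1$, and put $\hat w=(2Y+\log^2N)/h^e$. Whp $w\le\hat w\le L(w+1)$. Define $\nu$ with $\hat w$ in place of $w$. ∎

### Proof of Lemma 6

Let $K\le L\kappa$ be the number of classes. For $y\le3k$ we have $(k/y)^y\le C^k$, and therefore
$$\binom{X+y}{y}\le C^k(1+X/k)^y.\tag{9}$$
The squared gain of an item with $e$ objects is at least $\kappa^{2e}\Lambda^2/L$.

*Case $k\le\kappa^2$.* Consider shapes with given numbers of items of each type, at most $k$ in all, and with $v\le3k$ legs in total. Such a shape is specified by a list of at most $v$ vertices sorted by class and, for each type, a multiset of $\ell$-tuples from the list. By (9) their number is at most
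$$C^k\prod_{\text{items}}(1+K/k)^\ell(1+k^{\ell-1})\le L^k\prod_{\text{items}}(\kappa^\ell+k^{\ell-1})\le L^k\prod_{\text{items}}\kappa^{2e}.$$
The last step uses that either $\ell\le e$, or $\ell=2$ and $e=1$. Thus $|\mathcal H|/h_*^2\le(L/\Lambda^2)^k$. A submultiset has at most $2^k$ possible vectors of type counts, so $Z\le L^k$.

*Case $k>\kappa^2$.* First specify a spanning forest of the sparse items. Every sparse item has an end of size at most $1$, so each tree can be rooted at such a vertex. There are at most $C^k$ rooted forests. The class of a root has at most $L$ choices, and the class of any other vertex has at most $L\kappa$. The non-root vertices correspond to the forest edges.

List the remaining vertices by class, in at most $C^k$ ways because $K\le k$. Specify the remaining items as multisets, using (9). Up to a total factor $L^k$:

- each of the $m+n_3$ remaining sparse or dense items costs a factor $k$;
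- each one-object item with a tiny end costs $1$;
- each item with $e\in\{2,3\}$ costs at most $N^{e-1}\le\kappa^{2e}$.

Also $k^{n_3}\le C^k$, because $n_3\le k/\log N$. Dividing by $h_*^2$,
$$|\mathcal H|/h_*^2\le(L/\Lambda^2)^k\,\kappa^{\theta m-n_1}.$$
A submultiset has cyclomatic number at most $m$, so the same count gives $Z\le L^k\kappa^{\theta m}$. Hence $A(\mathcal H)^2\le(L/\Lambda^2)^k\kappa^{2\theta m-n_1}$, and the last exponent is nonpositive for a tested block. ∎

### Proof of Lemma 7

An invariant $F$ is a $\Gamma$-invariant function of the multiset of items. By Lemma 5 ii), at a cost of $o(1)$ we may take the items to be Poisson with means $\bar\mu$ and $\bar\lambda$.

Expand the difference of expectations by (4) around $\bar\lambda$. The coefficients $f_k$ depend only on shapes, and $|f_k|\le2^k$, so the series converges absolutely. The terms with $k>k_{\max}$ have total absolute value at most $\sum_{k>k_{\max}}(2\|\Delta\|_1)^k/k!=o(1)$.

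*Many dense items.* By (2),
$$\chi:=\sum_{x\text{ dense}}\Delta(x)^2/\bar\lambda(x)\le L\kappa^2/\Lambda.$$
Let $\lambda^*$ equal $\bar\lambda$ on dense items and $\bar\mu$ elsewhere. Applying (4) in the other coordinates shows that the terms with exactly $j$ dense items sum to
$$\frac1{j!}\sum_{x_1,\dots,x_j\text{ dense}}E_{\lambda^*}[D_{x_1}\cdots D_{x_j}F]\prod_t\Delta(x_t).$$
By (5) and Cauchy–Schwarz, this is at most $(\chi^j/j!)^{1/2}$ in absolute value. The sum of these bounds over $j>\kappa^2/\log N$ is $o(1)$.

It remains to treat blocks with $1\le k\le k_{\max}$ and $n_3\le\kappa^2/\log N$. There are $O(1)$ types and $k!\ge(k/C)^k$, so a block contributes at most $C^k|\Sigma_{\mathcal H}|$, where
$$\Sigma_{\mathcal H}=\sum_{x\in\mathcal H}f_k(x)\prod_t\frac{\Delta(x_t)}k.$$

*Tested blocks.* Fix all but $j$ coordinates of $f_k$, and apply (5) to the corresponding difference of $F$. The $\bar\lambda$-weighted sum of $f_k^2$ over the free coordinates is then at most $4^kj!\le4^kk^j$. Expanding the products of $\nu\le L\bar\lambda+\rho$ gives $\|f_k\|_{\nu/k,1}\le L^k$. Lemma 3, the hypothesis and Lemma 6 now give
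$$|\Sigma_{\mathcal H}|\le L^k\Lambda^{-k/2}.$$

*Other blocks.* Here $0<\theta\le3/2$ and $n_1<2\theta m$. We bound $\Sigma_{\mathcal H}$ by taking absolute values. Choose which sparse coordinates form a spanning forest, in at most $2^k$ ways.

Given the forest, each of the other $m$ sparse items lies in a fixed set of at most $k$ rows and $k$ columns. By Cauchy–Schwarz and (2), the sum of $|\Delta|/k$ over its possible values is at most
$$\Big(\sum_{x\text{ sparse}}\Delta(x)^2\Big)^{1/2}\le L(\kappa\Lambda)^{-1/2}.$$

Sum the remaining coordinates without restriction:

- Each of the $n_1$ coordinates contributes at most $LN/k=L\kappa^{1-\theta}$.
- Each of the $n_2$ coordinates contributes at most $LN\tau/k\le L/\Lambda$, by (8).
- The dense coordinates together contribute at most $(LN)^{n_3}\le C^k$.

Therefore
$$|\Sigma_{\mathcal H}|\le L^k\,\kappa^{(1-\theta)n_1-m/2}\,\Lambda^{-m/2-n_2}.$$
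The exponent of $\kappa$ is nonpositive. This is clear for $\theta\ge1$, and for $\theta<1$ it follows from $(1-\theta)n_1\le2\theta(1-\theta)m\le m/2$. Also $k/2\le k-n_3\le4m+n_2$, so $m/2+n_2\ge k/16$.

Every remaining block thus contributes at most $(L\Lambda^{-1/16})^k$, and there are at most $C^k$ blocks with $k$ items. The exponent in $L$ does not depend on $C_0$. For large $C_0$, the sum over $k\ge1$ is $o(1)$. ∎
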